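# A SHORT PROOF OF THE LEARNING RATE FOR SEMI-SUPERVISED LEAST SQUARES REGRESSION WITH DEPENDENT SAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tong and Ng proved that regularized semi-supervised least squares regression attains a nearly minimax rate on geometrically $\alpha$-mixing samples. We give a short, self-contained proof of their theorem. It tests the normal equations against the error and applies Markov's inequality once. No inverse operator, operator inequality or imported covariance inequality is needed. The proof also lowers the exponent of the logarithmic and confidence factors from $\frac32$ to $\frac{3}{2(1+\beta)}$, where $\beta$ is the capacity exponent.

**Keywords.** semi-supervised learning; least squares regression; strong mixing; effective dimension.

**AMS subject classifications.** 68T05; 62J02.

## 1. Introduction

This paper concerns kernel least squares regression from a dependent sample, only part of which is labelled. Let $\rho$ be a probability distribution on $X\times Y$, where $X\subset\mathbb R^d$ is compact and $Y\subset[-M,M]$. Write $\rho_X$ for its marginal on $X$, $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$, and $f_\rho(x)=E[y|x]$ for the regression function. Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|_K)$, and put
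$$K_x:=K(\cdot,x),\qquad \kappa^2:=\sup_{x\in X}K(x,x),\qquad L_Kg:=\int_XK_x\,g(x)\,d\rho_X .$$
We impose the usual regularity and capacity conditions: for some $r,\beta\in(0,1]$ and $C_0>0$,
$$f_\rho=L_K^rg_\rho\quad\text{with } g_\rho\in L^2_{\rho_X},\tag{1.1}$$
$$\mathcal N(\tau):=\mathrm{Tr}\big((L_K+\tau I)^{-1}L_K\big)\le C_0\tau^{-\beta}\quad\text{for all }\tau>0.\tag{1.2}$$

For $m$ independent samples, $r\ge\frac12$ and polynomially decaying eigenvalues, the minimax rate is $m^{-r/(2r+\beta)}$ [2]. Unlabelled data were used in [1, 3] to reach this rate when $r<\frac12$. Tong and Ng [16, Theorem 3.1] treated samples whose $\alpha$-mixing coefficients are at most $ce^{-bk^t}$ at lag $k$. They showed that the estimator $f_{D^*,\lambda}$ in (3.1) below, with $\lambda=m^{-1/(2r+\beta)}$, satisfies
$$\|f_{D^*,\lambda}-f_\rho\|_\rho\le C\left(\frac{(\log m)^{1/t}}{\eta}\right)^{3/2}m^{-\frac r{2r+\beta}}\tag{1.3}$$
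with confidence $1-\eta$. The number $l$ of unlabelled points is at least $m^{\frac{1+\beta}{2r+\beta}}-m$ if $r<\frac12$, and is zero if $\frac12\le r\le1$.

Their proof compares the inverses of the regularized empirical and population integral operators. It imports the Cordes inequality for powers of operators, the second order decomposition of [9], and the Dehling–Philipp covariance inequality in Hilbert spaces [5]. It then estimates moments of order $2+\delta$, tunes $\delta$ to $m$, and treats the two ranges of $r$ separately. Later work covers spectral algorithms [17] and distributed learning [15]; the latter again relies on integral operators and on [5]. Rates for $r\ge\frac12$ under different assumptions, namely for contracting Markov chains with a spectral gap, appear in [6]. Mourtada and Rosasco [11] gave an elementary analysis for independent samples, but it uses exchangeability, which mixing sequences need not have.

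Our contribution is a proof of (1.3) that needs only an eigenbasis of $L_K$ and the inequalities of Cauchy–Schwarz and Markov. We measure every term in the norm $(\|f\|_\rho^2+\tau\|f\|_K^2)^{1/2}$, where $\tau\ge\lambda$ is chosen according to the confidence level. The estimator itself is unchanged. At level $\tau$ the empirical norm controls the population norm, and the whole operator calculation is replaced by the single chain of inequalities (3.8). Dependence is handled by random signs, which reduce the problem to the covariance of two real variables. One argument covers all $r\in(0,1]$, and it gives a smaller bound than (1.3).

The ingredients have precedents. Lemma 2.1 is a case of Davydov's inequality [4], proved through Hoeffding's covariance identity as in Rio [14]. Passing from scalar to vector inequalities by randomization is a classical device; see [10]. Comparing the two norms at a level above $\lambda$, at the cost of the ratio of the levels, occurs in operator form for independent samples in [7, 8]. It is also known that a one-sided comparison suffices for least squares; see [12]. The statistics $U$ and $V$ below are coordinate versions, at level $\tau$, of those in [16], and Lemma 3.1 is standard [13]. We prove all the lemmas that we use.

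Section 2 gives a variance bound for mixing sequences. Section 3 describes the algorithm and derives its learning rate, and Section 4 concludes.

## 2. Preliminaries

Let $z_i=(x_i,y_i)$, $i\ge1$, be random variables, each with distribution $\rho$, and let $\mathcal A_i^j$ be the $\sigma$-algebra generated by $z_i,\dots,z_j$. Set
$$\alpha(k):=\sup_{i\ge1}\ \sup_{G\in\mathcal A_1^i,\ G'\in\mathcal A_{i+k}^\infty}|\Pr(G\cap G')-\Pr(G)\Pr(G')|.$$

**Definition 2.1.** *The sequence is geometrically $\alpha$-mixing if there are $b,t>0$ and $c\ge0$ such that*
$$\alpha(k)\le ce^{-bk^t},\qquad k\ge1.\tag{2.1}$$

We write $P\varphi:=\int\varphi\,d\rho$ and $P_N\varphi:=\frac1N\sum_{i=1}^N\varphi(z_i)$.

**Lemma 2.1.** *If $F:X\times Y\to\mathbb R$ is bounded and measurable, then for $i,k\ge1$,*
$$|\mathrm{Cov}(F(z_i),F(z_{i+k}))|\le8\sqrt{\alpha(k)\,P(F^4)}.$$

*Proof.* Every real $\xi$ equals $\int_0^\infty(\mathbf 1_{\{\xi>u\}}-\mathbf 1_{\{-\xi>u\}})\,du$. Hence the covariance is the integral over $u,v>0$ of a signed sum of four terms $\Pr(G\cap G')-\Pr(G)\Pr(G')$, where $G=\{\pm F(z_i)>u\}$ and $G'=\{\pm F(z_{i+k})>v\}$. The modulus of each term is at most $\alpha(k)$, and also at most
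$$\min\{\Pr(G),\Pr(G')\}\le P(F^4)/\max(u,v)^4.$$
The region $\{u,v>0:\max(u,v)^2\le s\}$ has area $s$, so the modulus of the covariance is at most
$$4\int_0^\infty\min\{\alpha(k),\,P(F^4)/s^2\}\,ds=8\sqrt{\alpha(k)\,P(F^4)}.\qquad\square$$

**Lemma 2.2.** *Let $\{\varphi_j\}$ be a countable family of measurable real functions on $X\times Y$ with $\sum_j\varphi_j^2\le H$ and $\sum_jP(\varphi_j^2)\le\sigma^2$. For every $N\ge1$ and every real $q\ge0$,*
$$E\sum_j[(P_N-P)\varphi_j]^2\le\frac1N\Big((1+2q)\sigma^2+28H\sum_{k>q}\sqrt{\alpha(k)}\Big).$$

*Proof.* By monotone convergence we may take the family finite. The left side equals $N^{-2}\sum_{i,i'\le N}\Gamma_{ii'}$, where
$$\Gamma_{ii'}:=\sum_j\mathrm{Cov}(\varphi_j(z_i),\varphi_j(z_{i'})).$$
Cauchy–Schwarz gives $\Gamma_{ii'}\le\sigma^2$.

For a second bound, let $F=\sum_j\varepsilon_j\varphi_j$ with independent uniform signs $\varepsilon_j$. Pointwise, $E_\varepsilon F^4\le3(\sum_j\varphi_j^2)^2\le3H^2$. Apply Lemma 2.1 for each fixed choice of signs and average. For $|i-i'|=k\ge1$ this gives
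$$\Gamma_{ii'}=E_\varepsilon\,\mathrm{Cov}(F(z_i),F(z_{i'}))\le8\sqrt{\alpha(k)\,E_\varepsilon P(F^4)}\le14H\sqrt{\alpha(k)}.$$
For each $i$, use the first bound for the at most $1+2q$ indices $i'$ with $|i-i'|\le q$. Use the second for the at most two indices at each distance $k>q$. $\square$

## 3. Regularized semi-supervised least squares regression

We observe the labelled points $z_1,\dots,z_m$ and the unlabelled points $x_{m+1},\dots,x_n$, where $n=m+l$ and $l\ge0$. As in [16], put $y_i'=\frac nm y_i$ for $i\le m$ and $y_i'=0$ for $i>m$. The estimator built from $D^*=\{(x_i,y_i')\}_{i=1}^n$ is
$$f_{D^*,\lambda}:=\arg\min_{f\in\mathcal H_K}\Big\{\frac1n\sum_{i=1}^n(y_i'-f(x_i))^2+\lambda\|f\|_K^2\Big\}.\tag{3.1}$$
For $l=0$ this is ordinary regularized least squares. Let $f_\lambda$ minimize $P((y-f)^2)+\lambda\|f\|_K^2$ over $\mathcal H_K$. Differentiating the two objectives in a direction $v\in\mathcal H_K$ gives the normal equations
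$$P_n(f_{D^*,\lambda}v)+\lambda\langle f_{D^*,\lambda},v\rangle_K=P_m(yv),\tag{3.2}$$
$$P(f_\lambda v)+\lambda\langle f_\lambda,v\rangle_K=P(yv).\tag{3.3}$$

### 3.1. Error analysis

The operator $L_K$ is compact and positive on $\mathcal H_K$, and $\langle L_Ku,v\rangle_K=P(uv)$. Fix an orthonormal basis $\{e_j\}$ of $\mathcal H_K$ with $L_Ke_j=\mu_je_j$. Then
$$P(e_je_k)=\mu_j\delta_{jk},\qquad\sum_je_j(x)^2=\|K_x\|_K^2\le\kappa^2,\tag{3.4}$$
and in particular $0\le\mu_j\le\kappa^2$. Put
$$\gamma:=\max\{\tfrac12-r,0\},\qquad R:=\|g_\rho\|_\rho,\qquad R':=\kappa^{2(r+\gamma)-1}R,$$
and note that $r+\gamma\ge\frac12$. We begin with the approximation error.

**Lemma 3.1.** *Under (1.1), $\|f_\lambda-f_\rho\|_\rho\le R\lambda^r$ and $\|f_\lambda\|_K\le R'\lambda^{-\gamma}$.*

*Proof.* On $L^2_{\rho_X}$ we have $L_Kg=\sum_jP(ge_j)e_j$, and the functions $e_j/\sqrt{\mu_j}$ with $\mu_j>0$ are orthonormal. So (1.1) gives
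$$f_\rho=\sum_{\mu_j>0}\mu_j^ra_j\frac{e_j}{\sqrt{\mu_j}},\qquad\sum_ja_j^2\le R^2,$$
where we set $a_j=0$ if $\mu_j=0$. Taking $v=e_j$ in (3.3) yields $(\mu_j+\lambda)\langle f_\lambda,e_j\rangle_K=\mu_j^{r+1/2}a_j$. Therefore
$$\|f_\lambda-f_\rho\|_\rho^2=\sum_j\Big(\frac{\lambda\mu_j^r}{\mu_j+\lambda}\Big)^2a_j^2,\qquad\|f_\lambda\|_K^2=\sum_j\Big(\frac{\mu_j^{r+1/2}}{\mu_j+\lambda}\Big)^2a_j^2.$$
In the first sum use $\mu_j+\lambda\ge\mu_j^r\lambda^{1-r}$. In the second use $\mu_j+\lambda\ge\mu_j^{1-\gamma}\lambda^\gamma$ and $\mu_j\le\kappa^2$. $\square$

We turn to the sample error. For $\tau\ge\lambda$ define
$$|v|_\tau^2:=\|v\|_\rho^2+\tau\|v\|_K^2,\qquad\psi_j:=\frac{e_j}{\sqrt{\mu_j+\tau}}.$$
By (3.4), $\{\psi_j\}$ is an orthonormal basis of $(\mathcal H_K,|\cdot|_\tau)$, and
$$\sum_j\psi_j^2\le\frac{\kappa^2}\tau,\qquad\sum_jP(\psi_j^2)=\mathcal N(\tau).\tag{3.5}$$
The sample enters our estimates only through the two numbers $U,V\ge0$ given by
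$$U^2:=\sum_j[(P_m-P)(y\psi_j)]^2,\qquad V^2:=\sum_{j,k}[(P_n-P)(e_k\psi_j)]^2.$$
For $u,v\in\mathcal H_K$, expand $u$ in $\{e_k\}$ and $v$ in $\{\psi_j\}$. Both series converge in $\mathcal H_K$, hence uniformly on $X$, and Cauchy–Schwarz gives
$$|(P_m-P)(yv)|\le U|v|_\tau,\qquad|(P_n-P)(uv)|\le V\|u\|_K|v|_\tau.\tag{3.6}$$

**Proposition 3.1.** *If $\tau\ge\lambda$ and $V\le\frac12\sqrt\tau$, then*
$$\|f_{D^*,\lambda}-f_\lambda\|_\rho\le\frac{2\tau}\lambda\big(U+V\|f_\lambda\|_K\big).$$

*Proof.* Let $h=f_{D^*,\lambda}-f_\lambda$. Subtracting (3.3) from (3.2) with $v=h$ gives
$$P_n(h^2)+\lambda\|h\|_K^2=(P_m-P)(yh)-(P_n-P)(f_\lambda h).\tag{3.7}$$
By (3.6) and the hypothesis, $(P-P_n)(h^2)\le\frac12\sqrt\tau\,\|h\|_K|h|_\tau\le\frac12|h|_\tau^2$. Using this, then $\tau\ge\lambda$, and then (3.7) with (3.6), we obtain
$$\frac12|h|_\tau^2\le P_n(h^2)+\tau\|h\|_K^2\le\frac\tau\lambda\big(P_n(h^2)+\lambda\|h\|_K^2\big)\le\frac\tau\lambda\big(U+V\|f_\lambda\|_K\big)|h|_\tau.\tag{3.8}$$
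The claim follows because $\|h\|_\rho\le|h|_\tau$. $\square$

### 3.2. Learning rate

It remains to choose $\tau$.

**Theorem 3.1.** *Assume (1.1), (1.2) and (2.1), with $r,\beta\in(0,1]$. Let $m\ge2$, $\lambda=m^{-\frac1{2r+\beta}}$, and*
$$l\ge\max\Big\{0,\ m^{\frac{1+\beta}{2r+\beta}}-m\Big\}.$$
*In particular, $l=0$ is allowed when $r\ge\frac12$. Then for every $0<\eta<1$, with confidence $1-\eta$,*
$$\|f_{D^*,\lambda}-f_\rho\|_\rho\le C\left(\frac{(\log m)^{1/t}}\eta\right)^{\frac3{2(1+\beta)}}m^{-\frac r{2r+\beta}},\tag{3.9}$$
*where $C$ does not depend on $m$, $l$ or $\eta$.*

*Proof.* The hypotheses on $\lambda$ and $l$ give
$$\lambda\le1,\qquad\frac1m=\lambda^{2r+\beta},\qquad\frac1n\le\frac{\lambda^{2\gamma}}m.\tag{3.10}$$
Define
$$q:=\Big(\frac{4(1-\beta)\log m}{b(2r+\beta)}\Big)^{1/t},\qquad C_1:=\sqrt c\sum_{k\ge1}e^{-bk^t/4},$$
$$A:=1+4(M^2+\kappa^2)\big((1+2q)C_0+28\kappa^2C_1\big),$$
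and take
$$\tau:=\theta\lambda,\qquad\theta:=(A/\eta)^{\frac1{1+\beta}}\ge1.$$
For $k>q$ we have $e^{-bk^t/4}\le\lambda^{1-\beta}\le\tau^{1-\beta}$. Hence (2.1) gives $\sum_{k>q}\sqrt{\alpha(k)}\le C_1\tau^{1-\beta}$.

Apply Lemma 2.2 to $\{y\psi_j\}_j$ with $N=m$, and to $\{e_k\psi_j\}_{j,k}$ with $N=n$. The sums of squares of these families are at most $M^2\sum_j\psi_j^2$ and $\kappa^2\sum_j\psi_j^2$, respectively. By (3.5), (3.10) and (1.2),
$$\begin{aligned}E\big[U^2+\lambda^{-2\gamma}V^2\big]&\le\frac{M^2+\kappa^2}m\Big((1+2q)\mathcal N(\tau)+\frac{28\kappa^2}\tau\,C_1\tau^{1-\beta}\Big)\\&\le\frac{A\tau^{-\beta}}{4m}=\eta\,\frac{\theta\lambda^{2r}}4.\end{aligned}$$
By Markov's inequality, $U^2+\lambda^{-2\gamma}V^2\le\theta\lambda^{2r}/4$ with confidence $1-\eta$. On this event, since $r+\gamma\ge\frac12$,
$$U\le\tfrac12\sqrt\theta\,\lambda^r,\qquad V\le\tfrac12\sqrt\theta\,\lambda^{r+\gamma}\le\tfrac12\sqrt\tau.$$
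Proposition 3.1 and Lemma 3.1 now give
$$\|f_{D^*,\lambda}-f_\rho\|_\rho\le(1+R')\theta^{3/2}\lambda^r+R\lambda^r\le(1+R+R')\Big(\frac A\eta\Big)^{\frac3{2(1+\beta)}}m^{-\frac r{2r+\beta}}.\tag{3.11}$$
For $m\ge2$, $A$ is at most a constant multiple of $(\log m)^{1/t}$. This proves (3.9). $\square$

**Remark 3.1.** Theorem 3.1 contains both parts of [16, Theorem 3.1]. For $m\ge3$ we have $(\log m)^{1/t}/\eta\ge1$, so (3.9) implies (1.3). For $m=2$ it does so after multiplying $C$ by $(\log2)^{-3/(2t)}$. The restriction $m\ge2$ is implicit in (1.3), whose right side vanishes at $m=1$.

When $\beta=1$ we have $q=0$, and (3.11) has no logarithmic factor. For $r\ge\frac12$, compare [15].

**Remark 3.2.** The statement in [16] names the input sequence in its mixing hypothesis. Its Section 2 and the proofs of its Lemma 3.3 and Corollary 3.1 apply that hypothesis to the pairs $z_i$, as we do. Mixing of the inputs alone could not suffice. Indeed, take $K\equiv1$ and independent inputs, and let all labels equal a single uniform random sign independent of the inputs. Then $f_\rho=0$, while $|f_{D^*,\lambda}|=1/(1+\lambda)$.

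Our proof uses (2.1) only for $(z_i)_{i\le m}$ and for $(x_i)_{i\le n}$, and only between two observations at a time. It needs identical marginal distributions but not stationarity.

## 4. Concluding remarks

The learning rate of the semi-supervised algorithm follows from a variance bound for sums of real random variables and the identity (3.7). Working at a level $\tau\ge\lambda$ lets one event control both the noise and the comparison between the empirical and population norms, for every sample size $m\ge2$ and every confidence level. The number of unlabelled points enters only through the last inequality in (3.10). We do not claim that the exponent $\frac3{2(1+\beta)}$ or the required amount of unlabelled data is optimal.
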